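\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\hb{\widehat\beta}
\def\hS{\widehat\Sigma}
\def\hs{\widehat\sigma}
\def\tr{\widetilde r}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{tr}

\begin{document}

\title{\LARGE Bootstrapping the $(s_0,p)$-norm Test for Two Precision Matrices:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Two Gaussian graphical models can be compared by testing whether their precision matrices agree. Zhang, He, Zhou and Zhang proposed a test built from the $s_0$ largest standardized differences, and their main theorem asserts that a multiplier bootstrap reproduces its null distribution. We show that this theorem is false in its stated generality: under its hypotheses the size of the test can tend to one. We then give a short, self-contained proof of a corrected theorem. When $s_0$ is bounded or $p=\infty$, the proof gives the original statement with no added hypothesis. When $s_0$ diverges it uses two further conditions, and explicit examples show that neither can be deleted.

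\section{Introduction}

In a Gaussian graphical model the edges are the nonzero off-diagonal entries of the precision matrix. To decide whether a network differs between two populations, one therefore tests
\begin{equation}\label{H0}
\mathbf H_0:\ \Omega_1=\Omega_2 .
\end{equation}
Asymptotically normal estimators of single entries can be built from nodewise regressions \cite{Liu,JvdG}. Procedures that combine them over all entries fall into two groups. The first uses the largest entry, calibrated by an extreme value law \cite{Xia} or by the bootstrap \cite{Chang}, and is aimed at sparse alternatives. The second pools several entries. In this group, \cite{ZHZZ} tests \eqref{H0} with the $(s_0,p)$-norm of \cite{Zhou}, which is the $L_p$-norm of the $s_0$ entries of largest modulus. The underlying bootstrap theory comes from \cite{CCK13,CCK15,CCK17}. Related results for order statistics are in \cite{Kozbur,Ding}.

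The main result of \cite{ZHZZ}, Theorem 4.1 there, asserts that the bootstrap is consistent in Kolmogorov distance. The only argument for it that we know is the original one. That argument imports a residual expansion from \cite{Xia}, and a central limit theorem, an anti-concentration bound and a comparison bound from \cite{Zhou}. It treats the bootstrap covariance through an expansion with fourteen terms.

We do not prove that theorem in its full stated generality, because it is false when $s_0$ is allowed to diverge. We prove it as stated for bounded $s_0$ and for $p=\infty$, and with two added conditions otherwise. A single argument covers all cases. It consists of three lemmas, each proved here from textbook facts.

The first lemma identifies the statistic with a de-sparsified estimator of the form studied in \cite{JvdG}, so that one matrix identity replaces the residual expansions. The second is Lindeberg's method with a soft maximum, as in \cite{Chatterjee,CCK13,CCK15}, after a polyhedral approximation as in \cite{CCK17}. The third uses the fact that only coordinates above a high threshold affect the norm. This gives an anti-concentration bound, and it also controls a discrepancy between the bootstrap covariance and the true one. Bounding a density by Gaussian integration by parts is classical \cite{Nualart}, and \cite{CK} applies it to convex functions by integrating along the gradient. We integrate along a thresholded radial field instead.

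Section \ref{sec:back} fixes the notation and the model, and Section \ref{sec:meth} recalls the test. Section \ref{sec:theory} states the corrected theorem, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:disc} lists what remains open. The proof of the corrected theorem occupies Appendices \ref{app:lem}--\ref{app:pf}. The counterexamples are verified in Appendix \ref{app:ex}.

\section{Background}\label{sec:back}

\subsection{Notation}
The dimension is $d$, the sample sizes are $n_1,n_2$, and $n=\max(n_1,n_2)$. All limits are taken as $n,d\to\infty$. Put $q=d(d-1)/2$, and index the coordinates of $\R^q$ by pairs $a=(i,j)$ with $i<j$. For $1\le s_0\le q$ and $1\le p\le\infty$, let $\|x\|_{(s_0,p)}$ be the $L_p$-norm of the $s_0$ largest numbers among the $|x_a|$. This does not depend on $s_0$ when $p=\infty$. We therefore set $s=s_0$ if $p<\infty$ and $s=1$ if $p=\infty$, and write
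\[
F(x)=s^{-1/p}\|x\|_{(s,p)},\qquad \ell=\log d,\qquad \lambda=(\ell/n)^{1/2},\qquad h=(s\ell)^{-1/2}.
\]
The function $F$ is a norm, it is nondecreasing in each $|x_a|$, and $q^{-1}\|x\|_1\le F(x)\le\|x\|_\infty$.

For a matrix, $|\cdot|_\infty$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ denote the largest absolute entry, the operator norm and the Frobenius norm. We write $e_j$ for a coordinate vector, $\one$ for a vector of ones, and $g$ for a standard normal variable with distribution function $\Phi$. The symbols $\P^*$ and $\E^*$ refer to conditioning on the data. Positive constants $c,C$ depend only on the constants in the assumptions. Every $O_p$ and $o_p$ is uniform in the coordinate indices.

\subsection{General Setup}
For $m=1,2$ we observe independent samples $X_{1,m},\dots,X_{n_m,m}$ from $N(\mu_m,\Sigma_m)$, and $\Omega_m=\Sigma_m^{-1}$. We work under $\mathbf H_0$ throughout, and write $\Sigma$ and $\Omega=(\omega_{ij})$ for the common matrices. The index $m$ is dropped when only one sample is involved. Put
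\[
\rho_{ij}=\frac{\omega_{ij}}{(\omega_{ii}\omega_{jj})^{1/2}},\qquad
\varrho^2=\sum_{i<j}\rho_{ij}^2,\qquad
v_{ij}=(\omega_{ii}\omega_{jj}+\omega_{ij}^2)^{1/2}.
\]
Let $\hS=(\hs_{ij})$ be the sample covariance matrix with divisor $n_m$, and let $\Xi=\hS-\Sigma$.

Let $\beta_j=(\beta_{ij})_{i\le d}$ hold the coefficients in the regression of variable $j$ on the others, with a zero inserted in position $j$. Thus $e_j-\beta_j=\Omega e_j/\omega_{jj}$. Given estimators $\hb_j$ with $\hb_{jj}=0$, put $\delta_j=\hb_j-\beta_j$. Let $\Delta_1$ and $\Delta_2$ be the maxima of $\|\delta_j\|_1$ and $\|\delta_j\|_2$ over all $j$ and both samples. The standing requirement on the estimators in \cite[(2.2)]{ZHZZ}, which we also impose, is equivalent to
\begin{equation}\label{rate}
\ell\Delta_1+(n\ell)^{1/2}\Delta_2^2=o_p(1).
\end{equation}
The residuals are $\widehat\epsilon_{kj}=(e_j-\hb_j)^\top(X_k-\bar X)$, and $\tr_{ij}=n_m^{-1}\sum_k\widehat\epsilon_{ki}\widehat\epsilon_{kj}$.

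\section{Methodology}\label{sec:meth}

We recall the procedure of \cite{ZHZZ}. In each sample, for $i<j$, set
\[
T_{ij}=-\frac{\tr_{ij}+\tr_{ii}\hb_{ij}+\tr_{jj}\hb_{ji}}{\tr_{ii}\tr_{jj}},\qquad
\widehat\theta_{ij}=\frac{1+\hb_{ij}^2\,\tr_{ii}/\tr_{jj}}{n_m\tr_{ii}\tr_{jj}} .
\]
Draw independent standard normal multipliers $\eta_{k,m}$, and in each sample set
\begin{equation}\label{Tb}
\tr^{\,b}_{ij}=\frac1{n_m}\sum_k\eta_k(\widehat\epsilon_{ki}\widehat\epsilon_{kj}-\tr_{ij}),\qquad
T^b_{ij}=-\frac{\tr^{\,b}_{ij}+\tr^{\,b}_{ii}\hb_{ij}+\tr^{\,b}_{jj}\hb_{ji}}{\tr_{ii}\tr_{jj}} .
\end{equation}
Define $W,W^b\in\R^q$ by
\[
W_{ij}=\frac{T_{ij,1}-T_{ij,2}}{(\widehat\theta_{ij,1}+\widehat\theta_{ij,2})^{1/2}},\qquad
W^b_{ij}=\frac{T^b_{ij,1}-T^b_{ij,2}}{(\widehat\theta_{ij,1}+\widehat\theta_{ij,2})^{1/2}} .
\]
The statistic is $N=\|W\|_{(s_0,p)}$ and its bootstrap version is $N^b=\|W^b\|_{(s_0,p)}$. The test of nominal level $\alpha\in(0,1)$ rejects when $N\ge\widehat t_\alpha$, where $\widehat t_\alpha$ is the empirical $(1-\alpha)$-quantile of $B$ draws of $N^b$. The error of the bootstrap is
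\[
\mathcal K=\sup_{z>0}\big|\P(N\le z)-\P^*(N^b\le z)\big| .
\]

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}
Theorem 4.1 of \cite{ZHZZ} claims that $\mathcal K\to0$ under the following four assumptions. Since $\mathcal K$ is random, we read this as convergence in probability.

\medskip
\textbf{(A)} $n_1\asymp n_2$, and $s_0^2\ell=o(n^\delta)$ for some $0<\delta<1/7$.

\medskip
\textbf{(B)} The eigenvalues of $\Omega$ lie in a fixed interval $[C_0,C_1]\subset(0,\infty)$. For some $\tau>0$, only $o(d^{1/16})$ pairs $i<j$ have $|\omega_{ij}|\ge\ell^{-2-\tau}$.

\medskip
\textbf{(C)} $\max_{i<j}|\rho_{ij}|$ is bounded away from one.

\medskip
\textbf{(D)} Each row of $\Omega$ has at most $k_0=o(n^{1/2}\ell^{-3/2})$ nonzero entries.

\medskip
We have corrected two misprints here. In \cite{ZHZZ} the maximum in (C) includes $i=j$, and the symbol $o$ is missing from (D), although it appears in Section 2.2 there. The role of (D) is to secure \eqref{rate} for the Lasso and the Dantzig selector \cite[Propositions 4.1 and 4.2]{Liu}.

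The two further conditions are as follows.

\medskip
\textbf{(D)$'$} $\ell\Delta_1+(n\ell)^{1/2}\Delta_2^2=o_p(s^{-1/2})$.

\medskip
\textbf{(E)} $s\ell\varrho=o(d)$.

\medskip
For bounded $s$, (D)$'$ is exactly \eqref{rate}. In general, with the usual Lasso or Dantzig rates $\Delta_1=O_p(k_0\lambda)$ and $\Delta_2=O_p(k_0^{1/2}\lambda)$ \cite{BRT}, it follows from (D) with $k_0$ replaced by $s^{1/2}k_0$.

The eigenvalue bounds give $\varrho^2\le Cd$, so (E) holds whenever $(s\ell)^2=o(d)$. In particular it holds for bounded $s$. It also holds for every $s_0$ allowed by (A) once $d\ge n^{1/7}$, since then $(s\ell)^2=o(d^{7\delta}\ell)$.

\subsection{Theoretical analysis}

\begin{theorem}\label{thm:main}
Assume $\mathbf H_0$, {\bf (A)}, the eigenvalue bounds in {\bf (B)}, and \eqref{rate}.

{\bf (a)} If $s_0$ is bounded or $p=\infty$, then $\mathcal K\to0$ in probability.

{\bf (b)} For arbitrary $s_0$ and $p$, the same conclusion holds under {\bf (D)$'$} and {\bf (E)}.

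{\bf (c)} If $T^b_{ij}$ in \eqref{Tb} is replaced by $-\tr^{\,b}_{ij}/(\tr_{ii}\tr_{jj})$, then {\rm (b)} holds without {\bf (E)}.
\end{theorem}

Neither (C) nor the second half of (B) is needed. The bootstrap in (c) is essentially a two-sample form of the one in \cite{Chang}. The size of the test follows at once.

\begin{corollary}\label{cor}
In each case of Theorem \ref{thm:main}, $\P(N\ge\widehat t_\alpha)\to\alpha$ as $n,d,B\to\infty$.
\end{corollary}

\section{Counterexamples}\label{sec:ex}

In both models the estimator is the Lasso in the form used in \cite{Liu}:
\begin{equation}\label{lasso}
\hb_j=\mathop{\rm argmin}_{x\in\R^d,\ x_j=0}\Big\{\tfrac12(e_j-x)^\top\hS(e_j-x)+\lambda_m\sum_i(\hs_{ii}\hs_{jj})^{1/2}|x_i|\Big\},\qquad \lambda_m=3A_0(\ell/n_m)^{1/2}.
\end{equation}
Here $A_0$ is an absolute constant such that $|\Xi|_\infty\le A_0(\ell/n_m)^{1/2}$ with probability tending to one, whenever all variances are at most $2$ and $\ell=o(n_m)$. Such a constant exists by Bernstein's inequality.

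\medskip
\textbf{Model 1:} $d$ is a power of two, $n_1=n_2=d^{30}$, $s_0=q$ and $p=2$. Take $\Omega=I+H/(2\sqrt d)$, where $H$ is Sylvester's Hadamard matrix. Thus $H$ is symmetric, has entries $\pm1$, and satisfies $H^2=dI$.

\medskip
\textbf{Model 2:} $n=n_2=25n_1$, $d=\lfloor n^{1/2}/\log^2n\rfloor$, $s_0=\lfloor n^{1/15}\rfloor$ and $p=1$. Take $\Sigma=I+\gamma\one\one^\top$ with $\gamma=A_0(\ell/n_1)^{1/2}$.

\begin{theorem}\label{thm:ex}
Both models satisfy $\mathbf H_0$, {\bf (A)}--{\bf (D)} and \eqref{rate}. Let $n,d,B\to\infty$.

{\bf (a)} Model 1 also satisfies {\bf (D)$'$}. However, $\mathcal K\to2\Phi(1/5)-1>0$ in probability, and the size of the test tends to $1-\Phi(\Phi^{-1}(1-\alpha)-2/5)>\alpha$.

{\bf (b)} Model 2 also satisfies {\bf (E)}. However, $\mathcal K\to1$ in probability, and the size of the test tends to one.
\end{theorem}

Either model refutes Theorem 4.1 and Corollary 4.1 of \cite{ZHZZ}, and each corresponds to a faulty step there.

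In Model 1, the correction terms in \eqref{Tb} make the bootstrap variances too small; see \eqref{var} below. The proof of \cite[Lemma A.5]{ZHZZ} reaches the opposite conclusion by treating the average of $L_{11,1,ijk}^2$ as negligible, although its expectation does not tend to zero.

In Model 2, the Lasso leaves a bias that is harmless for one coordinate but not for a sum of $s_0$ coordinates. The proof of \cite[Lemma B.1]{ZHZZ} loses this bias by dividing the remainder by a standard error of order $n^{-1/2}$ as though it were of order one.

\section{Discussion}\label{sec:disc}

Approximation errors of order $o(h)$ in the normalized statistic are harmless, and (D)$'$ and (E) each keep one source of error below that order. Theorem \ref{thm:ex} shows that neither condition can be deleted from Theorem \ref{thm:main}(b). We do not claim that they are the weakest possible. Both counterexamples have $d<n$, as (A) permits, and we do not know whether (D)$'$ can be relaxed to \eqref{rate} for the Lasso when $d\ge n$. We have not studied power, or the test that combines several values of $p$.

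\begin{thebibliography}{99}\small
\bibitem{BG} S. Beigi and A. Gohari. Phi-entropic measures of correlation. arXiv:1611.01335, 2016.
\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{Chang} J. Chang, Y. Qiu, Q. Yao and T. Zou. Confidence regions for entries of a large precision matrix. \emph{J. Econometrics} 206, 2018. arXiv:1603.06663.
\bibitem{Chatterjee} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{CCK13} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2013.
\bibitem{CCK15} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 2015.
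\bibitem{CCK17} V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2017.
\bibitem{CK} V. Chernozhukov and Y. Koike. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214, 2026.
\bibitem{Ding} Y. Ding, Q. Li, Y. Shi, L. Sun and L. Zhang. Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400, 2025.
\bibitem{JvdG} J. Jankov\'a and S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. \emph{TEST} 26, 2017. arXiv:1507.02061.
\bibitem{Kozbur} D. Kozbur. Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766, 2021.
\bibitem{Liu} W. Liu. Gaussian graphical model estimation with false discovery rate control. \emph{Ann. Statist.} 41, 2013. arXiv:1306.0976.
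\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Xia} Y. Xia, T. Cai and T. T. Cai. Testing differential networks with applications to the detection of gene-gene interactions. \emph{Biometrika} 102, 2015.
\bibitem{ZHZZ} M. Zhang, Y. He, C. Zhou and X. Zhang. High-dimensional two-sample precision matrices test: an adaptive approach through multiplier bootstrap. arXiv:1810.08880, 2018.
\bibitem{Zhou} C. Zhou, X. Zhang, W. Zhou and H. Liu. A unified framework for testing high dimensional parameters: a data-adaptive approach. arXiv:1808.02648, 2018.
\end{thebibliography}

\clearpage
\appendix
\section*{APPENDIX}

\section{Technical lemmas}\label{app:lem}

Throughout we assume $\mathbf H_0$, (A), the eigenvalue bounds and \eqref{rate}. From (A) we use only $n_1\asymp n_2$ and
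\begin{equation}\label{growth}
h^{-14}=(s\ell)^7=o(n).
\end{equation}
For an observation $X$, let $Z=\Omega(X-\mu)\sim N(0,\Omega)$ and $U_i=Z_i/\omega_{ii}^{1/2}$. Define centered vectors $\xi,\zeta\in\R^q$ by
\[
\xi_{ij}=\frac{Z_iZ_j-\omega_{ij}}{v_{ij}}=\frac{U_iU_j-\rho_{ij}}{(1+\rho_{ij}^2)^{1/2}},\qquad
\zeta_{ij}=\xi_{ij}-\frac{\rho_{ij}(U_i^2+U_j^2-2)}{(1+\rho_{ij}^2)^{1/2}} .
\]
Let $w_m=(-1)^mn_m^{-1}(n_1^{-1}+n_2^{-1})^{-1/2}$, so that $n_1w_1^2+n_2w_2^2=1$, and put
\[
S=\sum_{m,k}w_m\xi_{k,m},\qquad S^b=\sum_{m,k}w_m\eta_{k,m}\zeta_{k,m}.
\]
Let $(G,\Gamma)\in\R^q\times\R^d$ be centered Gaussian with the covariance of $(\xi,(U_i^2-1)_{i\le d})$, and set
\begin{equation}\label{Gprime}
G'_{ij}=G_{ij}-\rho_{ij}(1+\rho_{ij}^2)^{-1/2}(\Gamma_i+\Gamma_j).
\end{equation}
Then $G$ has covariance $R=\Cov(\xi)$, and $G'$ has covariance $R'=\Cov(\zeta)$. We have $\Var(U_iU_j)=1+\rho_{ij}^2$, $\Cov(U_iU_j,U_i^2+U_j^2)=4\rho_{ij}$ and $\Var(U_i^2+U_j^2)=4+4\rho_{ij}^2$. Hence
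\begin{equation}\label{var}
\Var G_a=1,\qquad \Var G'_a=1-\frac{4\rho_a^2(1-\rho_a^2)}{1+\rho_a^2}\le1 .
\end{equation}
The eigenvalues of $R$ lie in $[c,C]$. Indeed, $x^\top\xi$ is the centered form of $Z^\top AZ$, where $A$ is symmetric with zero diagonal and $A_{ij}=x_{ij}/(2v_{ij})$. Its variance is $2\|\Omega^{1/2}A\Omega^{1/2}\|_{\rm F}^2\asymp\|x\|_2^2$.

For real random variables, write $V\approx V'$ if, for every fixed $\kappa>0$,
\[
\P(V\le z)\le\P(V'\le z+\kappa h)+o(1)\quad\text{and}\quad \P(V'\le z)\le\P(V\le z+\kappa h)+o(1),\quad\text{uniformly in }z.
\]
For a bootstrap variable we use $\P^*$ and $o_p(1)$ here. This relation is transitive, and it holds whenever $V-V'=o_p(h)$.

\begin{lemma}[Linearization]\label{lem:lin}
We have
\begin{gather*}
\|W-S\|_\infty=O_p(\ell^{1/2}\Delta_1+n^{1/2}\Delta_2^2)+o_p(h),\\
\E^*\|W^b-S^b\|_\infty=o_p(h),\qquad |\E^*S^b(S^b)^\top-R'|_\infty=o_p(h^4).
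\end{gather*}
\end{lemma}

\begin{lemma}[Gaussian replacement]\label{lem:clt}
{\rm (a)} $F(S-y\one)\approx F(G-y\one)$ for any deterministic sequence $y\in[0,1]$.

{\rm (b)} $F(S^b)\approx F(G')$.
\end{lemma}

Theorem \ref{thm:main} needs only $y=0$. The shift is included for Model 2.

\begin{lemma}[Thresholding]\label{lem:thr}
{\rm (a)} $\sup_z\P(|F(G)-z|\le\kappa h)\le C\kappa^{2/3}+C/q$ for $0<\kappa\le1/4$.

{\rm (b)} $F(G')-F(G)=O_p\big((s\ell)^{1/2}\varrho/d\big)$.
\end{lemma}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is the case of (b) in which $s$ is bounded. We prove (b) in three steps, using $|F(x)-F(x')|\le\|x-x'\|_\infty$.

\textbf{Step (i).} Under (D)$'$, Lemma \ref{lem:lin} gives $\|W-S\|_\infty=o_p(h)$. With Lemma \ref{lem:clt}(a),
\begin{equation}\label{step1}
F(W)\approx F(S)\approx F(G).
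\end{equation}

\textbf{Step (ii).} Lemmas \ref{lem:lin} and \ref{lem:clt}(b) give, without using (D)$'$ or (E),
\begin{equation}\label{step2}
F(W^b)\approx F(S^b)\approx F(G').
\end{equation}
Under (E) the bound in Lemma \ref{lem:thr}(b) is $o_p(h)$, so $F(W^b)\approx F(G)$.

\textbf{Step (iii).} By Lemma \ref{lem:thr}(a), the distribution functions of $F(W)$ and of $F(W^b)$ given the data are therefore uniformly within $C\kappa^{2/3}+o_p(1)$ of that of $F(G)$. Letting $\kappa\downarrow0$ proves (b).

For (c), delete the two squared terms from $Q_k$ in Section \ref{pf:lin}. The proofs of Lemmas \ref{lem:lin} and \ref{lem:clt} then apply with $\xi,R,G$ in place of $\zeta,R',G'$. The chain \eqref{step2} now ends at $F(G)$, so (E) is not used.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\Psi$ be the continuous distribution function of $\|G\|_{(s_0,p)}$. By Step (iii) and the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the $B$ draws is uniformly within $o_p(1)$ of $\Psi$. Hence $\Psi(\widehat t_\alpha)\to1-\alpha$ in probability. By Step (iii) again, $\Psi(N)$ converges in law to the uniform distribution on $[0,1]$.
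\end{proof}

\section{Proof of Lemmas}\label{app:pf}

We use Bernstein's inequality \cite[Section 2.8]{Ver} with a union bound, in the following form. Consider at most $d^C$ averages, each of $n_m$ independent centered variables. If every summand $V$ satisfies $\E e^{c|V|}\le2$, the largest average in modulus is $O_p(\lambda)$. If instead $|V|\le M$ and $\E V^2\le C$, it is $O_p(\lambda+M\ell/n)$. Products of two Gaussian variables with bounded variances are of the first kind after centering. Therefore
\begin{equation}\label{bern}
|\Xi|_\infty+|\Omega\Xi|_\infty+|\Omega\Xi\Omega|_\infty+\|\bar Z\|_\infty=O_p(\lambda),\qquad \|S\|_\infty=O_p(\ell^{1/2}).
\end{equation}
We also use that the expected largest modulus of $M\ge2$ centered Gaussian variables is at most $C(\log M)^{1/2}$ times their largest standard deviation.

\subsection{Proof of Lemma \ref{lem:lin}}\label{pf:lin}
\begin{proof}
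\textbf{Step 1: the statistic.} In each sample let $\Theta$ be the matrix with columns $(e_j-\hb_j)/\tr_{jj}$. For $i<j$ the definitions read
\begin{equation}\label{despars}
T_{ij}=(\Theta+\Theta^\top-\Theta^\top\hS\Theta)_{ij},\qquad n_m\widehat\theta_{ij}=\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2 .
\end{equation}
Since $\Sigma\Omega=I$, we obtain the exact identity
\begin{equation}\label{identity}
T_{ij}-\omega_{ij}=-\big(\Theta^\top\Xi\Theta+(\Theta-\Omega)^\top\Sigma(\Theta-\Omega)\big)_{ij}.
\end{equation}
We have $e_j-\hb_j=\Omega e_j/\omega_{jj}-\delta_j$ and $\delta_j^\top e_j=0$. By \eqref{bern} and \eqref{rate},
\begin{equation}\label{rjj}
\tr_{jj}=(e_j-\hb_j)^\top(\Sigma+\Xi)(e_j-\hb_j)=\omega_{jj}^{-1}+\delta_j^\top\Sigma\delta_j+O_p(\lambda)=\omega_{jj}^{-1}+O_p(\lambda).
\end{equation}
Thus
\begin{equation}\label{column}
\Theta e_j=c_j\Omega e_j-\delta_j/\tr_{jj},\qquad c_j=(\omega_{jj}\tr_{jj})^{-1}=1+O_p(\lambda).
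\end{equation}
In particular $\|(\Theta-\Omega)e_j\|_2=O_p(\lambda+\Delta_2)=O_p(n^{-1/4})$. Inserting \eqref{column} in \eqref{identity} and using \eqref{bern} gives
\[
T_{ij}-\omega_{ij}=-\frac1{n_m}\sum_k(Z_{ki}Z_{kj}-\omega_{ij})+O_p(\lambda^2+\lambda\Delta_1+\Delta_2^2).
\]
By \eqref{despars}, the denominator of $W_{ij}$ equals $\widehat v_{ij}(n_1^{-1}+n_2^{-1})^{1/2}$ with $\widehat v_{ij}=v_{ij}+O_p(n^{-1/4})$. The first claim follows, because $n^{1/2}\lambda^2+\ell^{1/2}n^{-1/4}=o(h)$ by \eqref{growth}.

\textbf{Step 2: the bootstrap.} Put $\widehat Z_k=\Theta^\top(X_k-\bar X)$, so that $\widehat Z_{kj}=\widehat\epsilon_{kj}/\tr_{jj}$. Then $W^b_{ij}=\sum_{m,k}w_m\eta_{k,m}(Q_{k,m}-\bar Q_m)$, where in each sample
\[
Q_k=\frac1{\widehat v_{ij}}\Big(\widehat Z_{ki}\widehat Z_{kj}-\frac{\Theta_{ij}}{\Theta_{ii}}\widehat Z_{ki}^2-\frac{\Theta_{ji}}{\Theta_{jj}}\widehat Z_{kj}^2\Big).
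\]
Let $Q^0_k$ be the same expression formed from $Z,\Omega,v$. Then $\zeta_{k,ij}=Q^0_k-\E Q_k^0$.

Write $\|\cdot\|_{(n)}$ for the root mean square over $k$, and let $L=\log(dn)$. By \eqref{column}, all the $Z_{kj}$ and $\widehat Z_{kj}$ are $O_p(L^{1/2})$, uniformly in $k$. Since $\delta_j^\top\hS\delta_j\le C\Delta_2^2+|\Xi|_\infty\Delta_1^2$, we also have
\[
\|\widehat Z_{\cdot j}-Z_{\cdot j}\|_{(n)}=O_p(\lambda+\Delta_2+\lambda^{1/2}\Delta_1)=O_p(n^{-1/4}).
\]
The coefficients of $Q$ and $Q^0$ differ by $O_p(n^{-1/4})$ as well. Hence $\|Q-Q^0\|_{(n)}=O_p(L^{1/2}n^{-1/4})$. Moreover $\bar Q^0-\E Q_1^0=O_p(\lambda)$. Given the data, the coordinates of $W^b-S^b$ are therefore centered Gaussian with standard deviations $O_p(L^{1/2}n^{-1/4})$, and
\[
\E^*\|W^b-S^b\|_\infty=O_p\big((\ell L)^{1/2}n^{-1/4}\big).
\]
This is $o_p(h)$, since $s\ell^2L=o(n^{3/7}\log n)$.

\textbf{Step 3: the covariance.} We have $\E^*S^b(S^b)^\top=\sum_{m,k}w_m^2\zeta_{k,m}\zeta_{k,m}^\top$. Truncate every coordinate of every $\zeta_{k,m}$ at $\pm CL$. For large $C$, this changes nothing with probability tending to one, and it changes each $\E\zeta_a\zeta_{a'}$ by $O(1/n)$. Bernstein's inequality then bounds the entrywise error by $O_p(\lambda+L^2\ell/n)=O_p(\lambda)$. Finally, $\lambda=o(h^4)$ by \eqref{growth}.
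\end{proof}

\subsection{Proof of Lemma \ref{lem:clt}}
\begin{proof}
Let $p'$ be conjugate to $p$. By H\"older's inequality, $F(x)$ is the maximum of $u^\top x$ over all $u$ with at most $s$ nonzero entries and $\|u\|_{p'}\le s^{-1/p}$. Such vectors satisfy $\|u\|_1\le1$. Round their entries toward zero to multiples of $d^{-4}$. This yields a finite set $\mathcal U$ with $\log|\mathcal U|\le Cs\ell=Ch^{-2}$.

Fix $\kappa>0$, let $\nu=\kappa^{-1}h^{-3}$, and put $F_\nu(x)=\nu^{-1}\log\sum_{u\in\mathcal U}e^{\nu u^\top x}$. Then
\[
|F_\nu(x)-F(x)|\le C\kappa h+d^{-2}\|x\|_\infty .
\]
Every vector in the lemma has supremum norm $O_p(\ell^{1/2})$, and $h^{-1}\le d\ell^{1/2}$, so the last term is $o_p(h)$. Fix a smooth $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. As $\kappa$ is arbitrary, it suffices to show that the expectations of
\[
f(x)=\phi\big((F_\nu(x)-z)/(\kappa h)\big)
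\]
under the two laws being compared differ by $o_p(1)$, uniformly in $z$.

Let $\pi_x$ be the probability on $\mathcal U$ proportional to $e^{\nu u^\top x}$. The $j$th derivative of $F_\nu$ in a direction $Y$ is $\nu^{j-1}$ times the $j$th cumulant of $u^\top Y$ under $\pi_x$. Also $\pi_{x+rY}\le e^{2\nu\|Y\|_\infty}\pi_x$ for $0\le r\le1$. The chain rule thus gives
\begin{equation}\label{deriv}
\sum_{a,a'}|\partial_a\partial_{a'}f|\le C_\kappa h^{-4},\qquad
|\partial_Y^3f(x+rY)|\le C_\kappa h^{-7}e^{2\nu\|Y\|_\infty}\sum_u\pi_x(u)|u^\top Y|^3 .
\end{equation}

\textbf{(a)} Replace the summands of $S$, one at a time, by independent centered Gaussian vectors with the same covariances. At each replacement, expand $f$ about $x$, the sum of $-y\one$ and the other summands. The terms of order at most two have equal expectations.

Let $Y$ be the old or the new summand. It is independent of $x$, and $\E e^{c\sqrt n|Y_a|}\le2$ for all $a$. Since $\|u\|_1\le1$ and $\nu\ell=o(\sqrt n)$, the inequalities of Minkowski and Jensen give
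\[
\E(u^\top Y)^6\le Cn^{-3},\qquad \E e^{4\nu\|Y\|_\infty}\le(2q)^{4\nu/(c\sqrt n)}=1+o(1).
\]
Condition on $x$, and apply \eqref{deriv} and the Cauchy--Schwarz inequality. Each replacement costs at most $C_\kappa h^{-7}n^{-3/2}$. The total is at most $C_\kappa h^{-7}n^{-1/2}$, which tends to zero by \eqref{growth}.

\textbf{(b)} Given the data, $S^b$ is centered Gaussian with covariance $\widehat R=\E^*S^b(S^b)^\top$. Take $G'$ independent of everything else. Gaussian integration by parts gives
\[
\E^*f(S^b)-\E f(G')=\frac12\int_0^1\sum_{a,a'}(\widehat R-R')_{aa'}\,\E^*\partial_a\partial_{a'}f\big(\sqrt r\,S^b+\sqrt{1-r}\,G'\big)\,dr .
\]
This is $o_p(1)$ by \eqref{deriv} and Lemma \ref{lem:lin}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:thr}}
\begin{proof}
We begin with a known variance bound (see \cite{BG}). If $\E f(g)^2<\infty$, then
\begin{equation}\label{hermite}
\Var\sum_af(G_a)\le\|R\|\,q\Var f(g).
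\end{equation}
To see this, let $f_j$ be the coefficients of $f$ in the orthonormal Hermite basis. The left side equals $\sum_{j\ge1}f_j^2\,\one^\top R^{\circ j}\one$, where $\circ$ is the entrywise product. Schur's product theorem gives $R^{\circ j}\preceq\|R\|\,I\circ R^{\circ(j-1)}=\|R\|I$, which proves \eqref{hermite}.

Given $K\ge2$, define $t\ge0$ by $\P(|g|\ge t)=\min(1,Ks/q)$. Let $\bar t=\max(t,1/2)$, and note that $\bar t\le2\ell^{1/2}$. Let $\mathcal A$ be the event that at least $s$ coordinates satisfy $|G_a|\ge t$ and that $\|G\|_1\ge q/2$. The first requirement is automatic if $t=0$. Otherwise the number of such coordinates has mean $Ks$ and, by \eqref{hermite}, variance at most $CKs$. Likewise $\|G\|_1$ has mean $q\sqrt{2/\pi}$ and variance at most $Cq$. Chebyshev's inequality gives
\begin{equation}\label{event}
\P(\mathcal A^c)\le C/K+C/q .
\end{equation}
On $\mathcal A$ we have $F(G)\ge\bar t$.

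\textbf{(a)} With $\phi$ as in the previous proof, let $\psi(r)=r\,\phi(t^2-r^2)$. Then $\psi(r)=r$ for $|r|\ge t$, and $\psi(r)=0$ for $r^2\le t^2-1$. Let $\psi$ act on vectors coordinatewise, and put
\[
J=\psi(G)^\top R^{-1}G-\sum_a\psi'(G_a).
\]
Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\big[f(G)J\big]=\E\big[\nabla f(G)^\top\psi(G)\big]
\end{equation}
for locally Lipschitz $f$ whose gradient grows at most polynomially. Apply this with $f(G)=J$, and use $\E[(R^{-1}G)_a(\psi\psi')(G_a)]=\E(\psi\psi')'(G_a)$. We get
\[
\E J^2=\E\,\psi(G)^\top R^{-1}\psi(G)+q\,\E\psi'(g)^2
\le Cq\,\E\big[(1+g^2)^2;\,g^2\ge t^2-1\big]\le C\bar t^{\,4}Ks .
\]
The last step uses Mills' ratio, by which the truncated moment is at most $C\bar t^{\,4}\P(|g|\ge t)$.

For almost every $x$, the numbers $x_a\partial_aF(x)$ are nonnegative, vanish outside the $s$ coordinates of largest modulus, and sum to $F(x)$ by homogeneity. Hence $\nabla F(G)^\top\psi(G)\ge0$ almost surely, and on $\mathcal A$ this quantity equals $F(G)\ge\bar t$. Now apply \eqref{ibp} with $f$ equal to $F-z$ truncated at $\pm\kappa h$. The level sets of $F$ are null sets, so
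\[
\bar t\;\P\big(|F(G)-z|\le\kappa h,\ \mathcal A\big)\le\E[f(G)J]\le C\kappa h\,\bar t^{\,2}(Ks)^{1/2}.
\]
The probability on the left is therefore at most $C\kappa K^{1/2}$. Add \eqref{event} and take $K=\kappa^{-2/3}$.

\textbf{(b)} Let $\mathcal I=\{a:|G_a|\vee|G'_a|\ge t\}$ and $M=\max_{a\in\mathcal I}|G'_a-G_a|$. On $\mathcal A$, the $s$ largest coordinates of $|G|$ lie in $\mathcal I$, so $F(G')\ge F(G)-M$. Also $|G'_a|\le(|G_a|\vee t)+M$ for every $a$. Thus on $\mathcal A$ we have $F(G')\le F(|G|\vee t)+M=F(G)+M$. By \eqref{Gprime},
\[
|F(G')-F(G)|\le M\le2\|\Gamma\|_\infty\Big(\sum_{a\in\mathcal I}\rho_a^2\Big)^{1/2}\qquad\text{on }\mathcal A .
\]
Here $\|\Gamma\|_\infty=O_p(\ell^{1/2})$. By \eqref{var}, $\P(a\in\mathcal I)\le2Ks/q$, so the sum has expectation at most $2Ks\varrho^2/q$. Since $K$ is arbitrary, Markov's inequality and \eqref{event} finish the proof.
\end{proof}

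\section{Verification of the counterexamples}\label{app:ex}

This appendix proves Theorem \ref{thm:ex}. It is not used in the proof of Theorem \ref{thm:main}.

\subsection{The hypotheses}
In Model 1 the eigenvalues of $\Omega$ are $1/2$ and $3/2$. In Model 2, $d\gamma\asymp\ell^{-3/2}$ and $\Omega=I-\gamma'\one\one^\top$ with $\gamma'=\gamma/(1+d\gamma)$, so the eigenvalues tend to one. In both models the off-diagonal entries of $\Omega$ are $O(d^{-1/2})$. Hence the exceptional set in (B) is eventually empty, and (C) holds. Since $s_0^2\le n^{2/15}$ and $\ell\le\log n$, (A) holds with $\delta=0.14$. Assumption (D) holds with $k_0=d$.

The optimality conditions for \eqref{lasso} are
\begin{equation}\label{kkt}
\big(\hS(e_j-\hb_j)\big)_i=\lambda_m(\hs_{ii}\hs_{jj})^{1/2}z_{ij}\qquad(i\ne j),
\end{equation}
where $|z_{ij}|\le1$, and $z_{ij}$ is the sign of $\hb_{ij}$ if $\hb_{ij}\neq0$. For $i\neq j$ we also have $(\hS(e_j-\beta_j))_i=(\Xi\Omega)_{ij}/\omega_{jj}=O_p(\lambda)$. Subtracting gives $\delta_j^\top\hS\delta_j\le O_p(\lambda)\sqrt d\,\|\delta_j\|_2$. Since $\|\Xi\|\le d|\Xi|_\infty=o_p(1)$, it follows that
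\[
\Delta_2=O_p(\sqrt d\,\lambda),\qquad\Delta_1=O_p(d\lambda),\qquad \ell\Delta_1+(n\ell)^{1/2}\Delta_2^2=O_p(d\ell^{3/2}n^{-1/2}).
\]
This proves \eqref{rate} in both models and (D)$'$ in Model 1. In Model 2, (E) holds because $d\ge n^{1/7}$ eventually.

\subsection{Proof of Theorem \ref{thm:ex}(a)}
\begin{proof}
Here $F(x)=\|x\|_2/\sqrt q$, and $\rho_{ij}^2\sim1/(4d)$ uniformly for $i\ne j$. By \eqref{var},
\[
\Tr R=q,\qquad \Tr R'=q-(1/2+o(1))d .
\]
The matrix $\rho=(\rho_{ij})_{i,j\le d}$ has bounded operator norm, and $\Tr\rho^2\sim5d/4$. From $\Cov(U_iU_j,U_kU_l)=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}$ we get
\[
2\Tr R^2\sim\frac12\sum_{i\ne j,\ k\ne l}(\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk})^2=(\Tr\rho^2)^2+\Tr\rho^4+O(d)\sim(5d/4)^2 .
\]

Next, $x^\top\zeta$ is a centered quadratic form in $U$. Its off-diagonal coefficients are at most $|x_{ij}|/2$ in modulus, and its $i$th diagonal coefficient is at most $\sum_{j\ne i}|x_{ij}\rho_{ij}|$, where $x_{ji}=x_{ij}$. By Cauchy--Schwarz its Frobenius norm is $O(\|x\|_2)$, so $\|R'\|\le C$. By \eqref{Gprime}, $R'-R$ has rank at most $2d$. Therefore
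\[
\Tr R'^2-\Tr R^2=\Tr\big((R'-R)(R'+R)\big)=O(d).
\]

Each of $\|G\|_2^2$ and $\|G'\|_2^2$ is thus a sum of independent $\chi^2_1$ variables with bounded weights, and each has standard deviation asymptotic to $5d/4$. Lyapunov's theorem and the delta method give
\[
\tfrac{4d}5\big(F(G)-1\big)\Rightarrow N(0,1),\qquad \tfrac{4d}5\big(F(G')-1\big)\Rightarrow N(-2/5,1).
\]
Since $dh\to0$, \eqref{step1} and \eqref{step2} transfer these limits to $F(W)$ and, conditionally in probability, to $F(W^b)$. The Kolmogorov distance between the two limits is $2\Phi(1/5)-1$. On the same scale, the critical value tends in probability to $\Phi^{-1}(1-\alpha)-2/5$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ex}(b)}
\begin{proof}
We have $\lambda_1=3\gamma$, $\lambda_2=3\gamma/5$ and $\gamma\asymp\lambda$. With probability tending to one, $|\Xi|_\infty\le\gamma$ in the first sample and $|\Xi|_\infty\le\gamma/5$ in the second. In both samples, $\hs_{jj}$ and $\tr_{jj}$ equal $1+O_p(\lambda)$, by \eqref{bern} and \eqref{rjj}.

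\textbf{Step 1: the first sample.} Here $|\hs_{ij}|\le2\gamma$ for $i\ne j$. So $\hb_j=0$ satisfies \eqref{kkt}, and it is the only solution because $\hS$ is positive definite. Thus $T_{ij,1}=-\hs_{ij}/(\hs_{ii}\hs_{jj})=-\gamma-\Xi_{ij}+O_p(\lambda^2)$. Since $\Var(\one^\top X)\le2d$, Bernstein's inequality gives $\|\Xi\one\|_\infty=O_p(\sqrt d\,\lambda)$ and $\one^\top\Xi\one=O_p(d\lambda)$. Using $\Omega=I-\gamma'\one\one^\top$, we obtain
\begin{equation}\label{T1}
T_{ij,1}=-\gamma-(\Omega\Xi\Omega)_{ij}+O_p(\sqrt d\,\lambda^2).
\end{equation}

\textbf{Step 2: the second sample.} We have $\|\hb_j\|_1=O_p(d\lambda)=o_p(1)$ and $|\hS-I|_\infty=O_p(\lambda)$. So \eqref{kkt} gives $\hb_{ij}\ge\gamma-\gamma/5-3\gamma/5-o_p(\gamma)$ for all $i\neq j$. With probability tending to one, every $z_{ij}$ therefore equals $1$.

Put $M=\hS\Theta-I$. By \eqref{kkt}, $M_{ij}=\lambda_2+O_p(\lambda^2)$ for $i\ne j$. The identity $(e_j-\hb_j)^\top Me_j=0$ then gives $M_{jj}=O_p(\lambda)$. Hence $\|Me_j-\lambda_2\one\|_2=O_p(\lambda)$. By \eqref{despars}, $T_{ij,2}=(\hS^{-1}-M^\top\hS^{-1}M)_{ij}$. The standard bound $\|\Xi\|=O_p(\sqrt{d/n})$ \cite[Section 4.7]{Ver}, together with $d\le\sqrt n$, yields
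\[
(M^\top\hS^{-1}M)_{ij}=\lambda_2^2\,\one^\top\Omega\one+O_p(\sqrt d\,\lambda^2),\qquad \one^\top\Omega\one=\frac d{1+d\gamma}.
\]
With $\Xi_0=\Omega^{1/2}\Xi\Omega^{1/2}$ and $P=\Xi_0^2(I+\Xi_0)^{-1}$, we have
\[
\hS^{-1}=\Omega-\Omega\Xi\Omega+\Omega^{1/2}P\Omega^{1/2},\qquad\|P\|=O_p(d/n).
\]
The law of $P$ is invariant under orthogonal conjugation. On the unit sphere of $\R^d$, a $1$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-cdr^2}$ \cite[Section 5.1]{Ver}. Conditioning on the spectrum of $P$, we get
\[
x^\top Px=\|x\|_2^2\,\Tr P/d+O_p\big(\|P\|\sqrt{\ell/d}\big),
\]
uniformly over the vectors $x=\Omega^{1/2}(e_i\pm e_j)$. By polarization, for $i\ne j$,
\[
(\Omega^{1/2}P\Omega^{1/2})_{ij}=\omega_{ij}\Tr P/d+O_p(\sqrt{d\ell}/n)=O_p(\sqrt d\,\lambda^2).
\]
Consequently
\begin{equation}\label{T2}
T_{ij,2}=-\frac{\gamma+d\lambda_2^2}{1+d\gamma}-(\Omega\Xi\Omega)_{ij}+O_p(\sqrt d\,\lambda^2).
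\end{equation}

\textbf{Step 3: the shift.} The constant in \eqref{T1} minus that in \eqref{T2} is $-\frac{16}{25}d\gamma^2/(1+d\gamma)$. All the $v_{ij}$ are equal, and $\sqrt{nd}\,\lambda^2=o(h)$. Standardizing as in Section \ref{pf:lin} gives
\[
\|W-(S-y\one)\|_\infty=o_p(h)\qquad\text{for a deterministic }y\asymp\sqrt n\,d\gamma^2\asymp1/\ell .
\]
By Lemma \ref{lem:clt}(a), $F(W)\approx F(G-y\one)$. By Step (ii) of Appendix \ref{app:thm}, $F(W^b)\approx F(G)$.

\textbf{Step 4: separation.} For $r\in\{0,y\}$, define $t_r$ by $\P(|g-r|\ge t_r)=s/q$, so that $t_r\asymp\ell^{1/2}$. Let $m_r$ be the mean of $|g-r|$ given $|g-r|\ge t_r$. By \eqref{hermite}, the number of values $|G_a-r|$ exceeding $t_r$ is $s+O_p(\sqrt s)$, and their sum is $sm_r+O_p(\sqrt{s\ell})$. Since $p=1$ and $\|G\|_\infty=O_p(\ell^{1/2})$,
\begin{equation}\label{conc}
F(G-r\one)=m_r+O_p\big(\sqrt{\ell/s}\big).
\end{equation}
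The ratio of the densities of $|g-y|$ and $|g|$ at $x$ is $e^{-y^2/2}\cosh(xy)$. This is at least $1+y^2$ when $x\ge3$ and $y\le1$. Using $|g|\le t_y+(|g|-t_y)_+$, we get
\[
m_0-t_y\le\frac qs\,\E(|g|-t_y)_+\le\frac qs\,\frac{\E(|g-y|-t_y)_+}{1+y^2}=\frac{m_y-t_y}{1+y^2}.
\]
By Mills' ratio, $m_y-t_y\asymp1/t_y$. Hence $m_y-m_0\ge cy^2/t_y\ge c\ell^{-5/2}$.

This gap is of larger order than both $h$ and the error in \eqref{conc}. With $z=s(m_0+m_y)/2$, we conclude that $\P(N\le z)\to0$, while $\P^*(N^b\le z)\to1$ in probability. So $\mathcal K\to1$ in probability, and $\P(\widehat t_\alpha\le z<N)\to1$.
\end{proof}

\end{document}
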